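# On the convergence of optimal programs to cycles in a forest management problem with separable non-concave benefits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal programs for a forest with several species. The benefit is a sum of nondecreasing functions of the harvests, which need not be concave, and the one-period discount factors have bounded variation and a positive limit $\alpha$. If $\alpha<1$ and the maturity ages are pairwise coprime, then for almost all smooth benefits with positive derivatives every optimal program converges to a single cycle. If two ages have a common factor, then under geometric discounting this fails on an open set of benefits. The case $\alpha=1$ includes hyperbolic and other nonsummable discounting. In this case, for arbitrary ages and almost all upper semicontinuous benefits, optimal harvests converge to a single cycle of maximal average benefit.

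**AMS Subject Classification:** 49J99, 90C39, 91B76.

**Keywords:** Forest management, non-concave benefit, nonsummable discounting, overtaking optimal program, periodic program.

## 1 Introduction and the main results

A basic question of forest economics is what an optimally managed forest looks like in the long run. For a strictly concave benefit, Mitra and Wan showed that undiscounted optimal programs approach the state of maximal sustained yield [8], while discounted ones may cycle [7]. See also [11, 12]. Cominetti and Piazza [2] considered several species competing for the same land. For separable strictly concave benefits and geometric discounting, they proved that optimal programs approach the set of optimal cycles. In the undiscounted case with one species, concavity can be weakened to a supporting line condition at the golden-rule harvest [6]. Further turnpike results are collected in [14].

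Economies of scale in harvesting destroy concavity, and declining discount rates may destroy summability. Zaslavski [13] proved that optimal programs of the multiple species model exist without either property, but did not study their behavior. In this paper we determine this behavior for separable benefits.

Let $S>0$ be the area of the forest and let $n_1,\dots,n_k$ be the maturity ages of the species. Put
$$\bar n=\max_i n_i,\qquad N=\operatorname{lcm}(n_1,\dots,n_k).$$
We write $|\cdot|$ for the $\ell^1$ norm. A state is a nonnegative vector $x=(x_i^j)$, $1\le i\le k$, $1\le j\le n_i+1$, with $|x|=S$. Here $x_i^j$ is the area under trees of species $i$ and age $j$, and $x_i^{n_i+1}$ is the over-mature area. A sequence of states $\{x(t)\}_{t=0}^\infty$ is a *program* if for all $t$ and $i$
$$x_i^{j+1}(t+1)=x_i^j(t),\qquad 1\le j<n_i,$$
$$u_i(t):=x_i^{n_i}(t)+x_i^{n_i+1}(t)-x_i^{n_i+1}(t+1)\ge0 .$$
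Thus only mature trees are cut, $u(t)$ is the harvest, and the cleared land is replanted with any species.

The benefit at time $t$ is $\rho_tW(u(t))$, where $W(u)=\sum_iW_i(u_i)$. We use the following assumptions.

**(A1)** Each $W_i:[0,S]\to\mathbb R$ is nondecreasing and upper semicontinuous.

**(A2)** The sequence $\rho_t>0$ is nonincreasing and tends to zero. The factors $\alpha_t=\rho_{t+1}/\rho_t$ satisfy
$$\sum_t|\alpha_{t+1}-\alpha_t|<\infty,\qquad \alpha:=\lim_t\alpha_t>0 .$$

A program is *optimal* if
$$\limsup_{T\to\infty}\sum_{t=0}^{T}\rho_t[W(\tilde u(t))-W(u(t))]\le0$$
for the harvests $\tilde u(t)$ of every program with the same initial state. By [13, Corollary 4.3], an optimal program exists for every initial state.

**Example.** Assumption (A2) holds whenever $\rho_t\to0$ and the discount rate does not increase with time. This covers geometric discounting, mixtures of geometric sequences, $\rho_t=(1+\beta t)^{-\gamma}$ and $\rho_t=1/\log(t+2)$.

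It is convenient to record the harvests by their phase. A *plot* is a pair $a=(i,r)$ with $r\in\mathbb Z/n_i\mathbb Z$. Let $P$ be the set of all plots and put
$$P_t=\{(i,\,t\bmod n_i):1\le i\le k\},\qquad Z=\{z\in\mathbb R_+^P:|z|\le S\}.$$
For a program define $z(t)$ by
$$z_{(i,r)}(t)=u_i(s),\quad\text{where } t\le s<t+n_i,\ \ s\equiv r\pmod{n_i}.$$
Summing the definition of $u_i$ over $n_i$ periods gives
$$S-|z(t)|=\sum_ix_i^{n_i+1}(t+n_i). \tag{1.1}$$
In particular $z(t)\in Z$.

We say that the *harvests converge to a cycle* if $z(t)$ converges, that is, if $\lim_{l}u_i(r+ln_i)$ exists for all $i$ and $r$. If the limit $z$ also satisfies $|z|=S$, then (1.1) shows that the over-mature areas tend to zero and that $x_i^j(t)-u_i(t+n_i-j)\to0$ for $j\le n_i$. The states are then asymptotic to an $N$-periodic program, and we say that the *program converges to a cycle*.

Our first result needs no smoothness or genericity. For summable $\rho_t$ put
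$$e_T=\rho_T^{-1}\sum_{t\ge T}\rho_t\big[W(u(t))-W(z(T)|_{P_t})\big].$$
This is the loss, valued at time $T$, from repeating forever the harvests listed in $z(T)$.

**Theorem 1.1.** *Assume (A1) and let $\{x(t)\}_{t=0}^\infty$ be an optimal program.*

1. *If (A2) holds with $\alpha<1$, then $e_T\ge0$ for $T\ge\bar n$, and $\sum_Te_T<\infty$.*
2. *Let $k=1$ and, instead of (A2), assume only that $\rho_t>0$ and $\sup_t\alpha_t<1$. Then*
$$\sum_t|W(u(t+n_1))-W(u(t))|<\infty .$$
*If $W$ is strictly increasing, the harvests converge to a cycle.*

With several species, convergence can fail, and we turn to typical benefits. For $c=(c_{il})\in\mathbb R^{4k\bar n}$ put
$$W_i^c(y)=W_i(y)+\sum_{l=1}^{4\bar n}c_{il}y^l .$$
"Almost all" refers to Lebesgue measure in $c$, as in the theory of prevalence [4]. We also need a regularity assumption.

**(A3)** Each $W_i$ is continuous on $[0,S]$ and continuously differentiable on $(0,S]$, and $W_i'$ extends to a continuous function $[0,S]\to(0,\infty]$.

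Convex and S-shaped benefits, and benefits with any number of inflections, are allowed.

**Theorem 1.2.** *Assume (A2) with $\alpha<1$, and let $W_i\in C^4(0,S]$ satisfy (A3). Suppose that one of the following holds:*

*(a) the ages $n_1,\dots,n_k$ are pairwise coprime;*

*(b) $W_i'(0)=\infty$ for all $i$, and the ages are not all equal.*

*Then for almost all $c$ such that the functions $W_i^c$ satisfy (A3), every optimal program for the benefits $W_i^c$, from every initial state, converges to a cycle. The exceptional set depends on $\{\rho_t\}$ only through $\alpha$.*

The arithmetic condition (a) is exact.

**Theorem 1.3.** *Suppose that $\gcd(n_i,n_j)>1$ for some $i\ne j$, and let $\rho_t=\alpha^t$ with $0<\alpha<1$. There is a nonempty open subset of $C^2[0,S]^k$, consisting of benefits that satisfy (A3), each element of which has an optimal program whose harvests are not asymptotic to any periodic sequence.*

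This obstruction disappears when the discount rate tends to zero. The average benefit of a cycle $z\in Z$ is
$$G(z)=\sum_iG_i(z),\qquad G_i(z)=\frac1{n_i}\sum_rW_i(z_{(i,r)}).$$

**Theorem 1.4.** *Assume (A1), and (A2) with $\alpha=1$. Suppose that the maximizer of $G$ on $Z$ is unique up to permutations of the plots within each species. Then for every optimal program, $z(t)$ converges to one maximizer of $G$. For any benefits satisfying (A1), this uniqueness condition holds for the benefits $W_i^c$ for almost all $c$.*

Separability cannot be omitted; see Remark 6.1. We do not know whether, when both (a) and (b) fail, typical benefits still give convergence from almost every initial state.

Comparing an optimal program with the repetition of its current rotation is the idea behind the Lyapunov function of [2]. We observe that this comparison needs no concavity and adapt it to variable discount factors. It exhibits optimal management as a far-sighted cyclic coordinate ascent. Since coordinate ascent need not converge [10], the main work is to exclude recurrent jumps between cycles and slow drift along a continuum of cycles. The splitting into an average and a bias in the proof of Theorem 1.4 is familiar from vanishing discount problems [3].

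The paper is organized as follows. Section 2 contains two auxiliary results, and Theorem 1.1 is proved in Section 3. Section 4 gives a criterion for convergence. Theorems 1.2, 1.3 and 1.4 are proved in Sections 5, 6 and 7. The letter $C$ denotes constants independent of time.

## 2 Auxiliary results

A *plan* starting at time $T$ is a sequence $\{\tilde z(t)\}_{t\ge T}\subset Z$ such that $\tilde z(t+1)$ and $\tilde z(t)$ agree outside $P_t$. Its harvests are $\tilde u(t)=\tilde z(t)|_{P_t}$. The sequence $z(t)$ associated with a program is a plan.

**Lemma 2.1.** *Assume (A1). Let $\{x(t)\}$ be an optimal program, let $T\ge\bar n$, and let $\tilde z$ be a plan with $\tilde z(T)=z(T)$. Then*
$$\limsup_{T'\to\infty}\sum_{t=T}^{T'}\rho_t[W(\tilde u(t))-W(u(t))]\le0 .$$

*Proof.* Since the $W_i$ are nondecreasing, it suffices to construct a program from $x(0)$ whose harvests are at least $u(t)$ for $t<T$ and at least $\tilde u(t)$ for $t\ge T$.

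Identify the land with $[0,S]$ and realize the given program by measurable sets $A_i(s)$, of measure $u_i(s)$, on which species $i$ is cut at time $s$. Say that $A_i(s)$ is *in use* in the periods $t$ with $s-n_i\le t<s$. Different sets in use in the same period $t\ge0$ are disjoint.

Keep the sets $A_i(s)$ with $s<T+n_i$ and discard the others. For $t=T,T+1,\dots$ successively, choose new sets $A_i(t+n_i)$ of measure $\tilde u_i(t+n_i)$, $1\le i\le k$. Choose them disjoint from each other and from the previously chosen sets in use in period $t$. This is possible because the total measure required is $|\tilde z(t+1)|\le S$.

Now manage each point of land as follows. Cut it at the dates of the sets to which it belongs. After each cut, plant the species of its next set, or any species if there is no next set. The periods of use do not overlap, so the trees are mature when required.

It remains to consider the first set containing the point. If this is a kept set, it corresponds to the first cut of the point in the given program, so the initial trees are suitable. If it is a new set, cut the initial trees at time $\bar n\le T$ and plant the required species. These additional cuts only increase the harvests. ∎

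Suppose that $\sum_t\rho_t<\infty$. Put
$$\kappa_i(t)=\rho_t^{-1}\sum_{l\ge1}\rho_{t+ln_i},\qquad F_t(z)=\sum_{(i,r)\in P}\kappa_i(t)W_i(z_{(i,r)}).$$

**Lemma 2.2.** *For every plan $\tilde z$ starting at $T$,*
$$\sum_{t\ge T}\rho_t\big[W(\tilde u(t))-W(\tilde z(T)|_{P_t})\big]=\sum_{t\ge T}\rho_t\big[F_t(\tilde z(t+1))-F_t(\tilde z(t))\big]. \tag{2.1}$$

*Proof.* Write each difference on the left as a telescoping sum of increments $W_i(\tilde u_i(s+n_i))-W_i(\tilde u_i(s))$ with $s\ge T$. Such an increment appears at the times $s+n_i,s+2n_i,\dots$, so its total weight is $\rho_s\kappa_i(s)$. For a given $s$, the sum over $i$ of these increments with weights $\kappa_i(s)$ is $F_s(\tilde z(s+1))-F_s(\tilde z(s))$. ∎

We call the quantity (2.1) the *gain* of the plan. For an optimal program and $T\ge\bar n$, Lemma 2.1 says that $\rho_Te_T$ is the largest gain of a plan starting from $z(T)$. The constant plan has gain zero, so $e_T\ge0$.

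## 3 Proof of Theorem 1.1

Assume (A2) with $\alpha<1$. Fix $t_0\ge\bar n$ and $\bar\alpha<1$ such that $\alpha_t\le\bar\alpha$ for $t\ge t_0$. The sequences $\kappa_i(t)$ and $e_t$ are bounded, and
$$\kappa_i(t)\to\kappa_i:=\frac{\alpha^{n_i}}{1-\alpha^{n_i}}.$$
For $t\ge t_0$ and $m\ge1$,
$$\Big|\frac{\rho_{t+1+m}}{\rho_{t+1}}-\frac{\rho_{t+m}}{\rho_t}\Big|\le\bar\alpha^{m-1}\sum_{j=0}^{m-1}|\alpha_{t+j+1}-\alpha_{t+j}|.$$
Summing over $t$ and $m$ shows that $\kappa_i(t)$ has bounded variation.

By Lemma 2.2,
$$e_t-\alpha_te_{t+1}=F_t(z(t+1))-F_t(z(t)).$$
Hence
$$\sum_{t=t_0}^{T}(1-\alpha_t)e_{t+1}=e_{T+1}-e_{t_0}+F_T(z(T+1))-F_{t_0}(z(t_0))+\sum_{t=t_0+1}^T\big[F_{t-1}(z(t))-F_t(z(t))\big].$$
The right side is bounded in $T$. Since $e_t\ge0$ and $1-\alpha_t\ge1-\bar\alpha$, assertion 1 follows.

Now let $k=1$, $n=n_1$ and $\bar\alpha=\sup_t\alpha_t<1$. Put
$$K_t=\rho_t\kappa_1(t),\qquad \delta_t=W(u(t+n))-W(u(t)),\qquad h_t=K_t^{-1}\sum_{s\ge t}K_s\delta_s .$$
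We have $K_{t+1}\le\bar\alpha K_t$, so $h_t$ is bounded. By Section 2, $h_t\ge0$ for $t\ge n$. Moreover,
$$\delta_t=h_t-(K_{t+1}/K_t)h_{t+1}.$$
The partial sums of $\delta_t$ are bounded, and summation gives $\sum_th_t<\infty$. Therefore $\sum_t|\delta_t|<\infty$.

It follows that $W(u(r+ln))$ converges as $l\to\infty$. If $W$ is strictly increasing, $u(r+ln)$ cannot have two different limit points. Theorem 1.1 is proved.

## 4 A criterion for convergence

In this section we assume (A3), and (A2) with $\alpha<1$. Put
$$f_i=\kappa_iW_i,\qquad F(z)=\sum_{(i,r)\in P}f_i(z_{(i,r)}),\qquad \lambda_a(z)=f_i'(z_a)\quad\text{for } a=(i,r).$$
Two distinct plots *meet* if they belong to a common set $P_t$.

We call $z\in Z$ a *Faustmann cycle* if $|z|=S$ and $F(z')\le F(z)$ whenever $z'\in Z$ agrees with $z$ outside some $P_t$. Transferring a small area from one plot to another shows that, for a Faustmann cycle,
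$$\lambda_a(z)\ge\lambda_b(z)\quad\text{if $a$ meets $b$ and } z_a>0. \tag{4.1}$$

A *continuum* is a compact connected set. Consider the following two conditions.

**(H1)** No two distinct Faustmann cycles agree outside a single set $P_t$.

**(H2)** For every nonempty $Q\subset P$ and every $m>0$, the set
$$\{y\in(0,S]^Q:\ |y|=m,\ \ \lambda_a(y)=\lambda_b(y)\text{ for all }a,b\in Q\}$$
contains no continuum with more than one point.

**Proposition 4.1.** *If (H1) and (H2) hold, every optimal program converges to a Faustmann cycle.*

*Proof.* Let $\Lambda$ be the set of limit points of $z(t)$.

*Step 1: the limit points are Faustmann cycles.* Let $T\ge\bar n$ and $T\le t<T+N$, and let $z'\in Z$ agree with $z(T)$ outside $P_t$. Consider the plan that equals $z(T)$ up to time $t$ and $z'$ afterwards. Its gain is $\rho_t[F_t(z')-F_t(z(T))]$. Since $\inf_t\alpha_t>0$, we obtain
$$F_t(z')-F_t(z(T))\le Ce_T. \tag{4.2}$$
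The derivatives $W_i'$ are bounded away from zero. Adding all the unused area to one plot therefore gives
$$S-|z(T)|\le Ce_T. \tag{4.3}$$

Let $z(T_l)\to z$ with $T_l\to\infty$. By (4.3) and Theorem 1.1, $|z|=S$. Any $z'\in Z$ that agrees with $z$ outside $P_t$ is a limit of points of $Z$ that agree with $z(T_l)$ outside $P_t$; it suffices to scale down its coordinates in $P_t$ if necessary. Every set $P_t$ occurs among $N$ consecutive times. Passing to the limit in (4.2) shows that $z$ is a Faustmann cycle.

The points $z(t)$ and $z(t+1)$ agree outside $P_t$. Taking subsequences with $t$ constant modulo $N$ and applying (H1), we get
$$z(t+1)-z(t)\to0. \tag{4.4}$$

*Step 2: choice of a limit point.* Suppose that $\Lambda$ has more than one point. Consider the finitely many open conditions
$$z_a>0,\qquad \lambda_a(z)<\lambda_b(z)\qquad(a,b\in P).$$
Choose $z^*\in\Lambda$ that satisfies as many of them as possible. Let $B$ be a small closed ball about $z^*$ such that $\Lambda\not\subset B$ and such that the conditions true at $z^*$ hold on $B\cap Z$. By maximality, exactly the same conditions hold at every point of $\Lambda\cap B$.

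Call a plot $a$ *dominated* if it meets a plot $b$ with $\lambda_a(z^*)<\lambda_b(z^*)$. By (4.1), $z_a^*=0$ for such a plot. Let $z(T)\in B$, and transfer the whole area $z_a(T)$ from $a$ to $b$. If $B$ is small and $T$ is large, this raises $F_t$, for all $t\ge T$, by at least a fixed positive multiple of $z_a(T)$. Thus (4.2) gives
$$z_a(T)\le Ce_T\quad\text{if $a$ is dominated, $z(T)\in B$ and $T$ is large.} \tag{4.5}$$

*Step 3: almost conserved areas.* Join two undominated plots if they meet, and let $Q$ be a connected component of the resulting graph. The numbers $\lambda_a(z^*)$, $a\in Q$, are equal. Put $m_Q(z)=\sum_{a\in Q}z_a$.

If $Q\cap P_t=\emptyset$, then $m_Q(z(t+1))=m_Q(z(t))$. Otherwise $Q$ contains all undominated plots of $P_t$. The change of $m_Q$ is then the change of $|z|$ minus the changes in the dominated plots. By (4.3) and (4.5),
$$|m_Q(z(t+1))-m_Q(z(t))|\le C(e_t+e_{t+1}) \tag{4.6}$$
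whenever $t$ is large and $z(t),z(t+1)\in B$.

*Step 4: contradiction.* Choose $t_l\to\infty$ with $z(t_l)\to z^*$. Let $t_l'+1$ be the first time after $t_l$ at which the sequence is outside $B$. Along a subsequence, the sets $\{z(t):t_l\le t\le t_l'\}$ converge in the Hausdorff metric to a compact set $K\subset\Lambda\cap B$. By (4.4), $K$ is connected and contains both $z^*$ and a boundary point of $B$.

By (4.6) and the summability of $e_t$, every $m_Q$ is constant on $K$. By the choice of $z^*$, all points of $K$ have the same positive coordinates, and at each of them the numbers $\lambda_a$, $a\in Q$, are equal.

The projection of $K$ onto the positive plots of $Q$ is therefore a continuum of the kind considered in (H2), so it is a point. Every positive plot is undominated and lies in some component. Hence $K$ is a point, a contradiction. Proposition 4.1 is proved. ∎

If the $W_i$ are strictly concave, both (H1) and (H2) hold. Under (A3), Proposition 4.1 then gives convergence to a single cycle for all ages, without perturbing the benefits.

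## 5 Proof of Theorem 1.2

We show that (H1) and (H2) hold for $f_i=\kappa_iW_i^c$ for almost all admissible $c$. Extend each $W_i$ to a $C^4$ function on $(0,\infty)$.

We use the following elementary fact. Let $E$ be an affine space of dimension $m$, and let $\Phi(y,c)$ be a $C^1$ map from an open subset of $E\times\mathbb R^{4k\bar n}$ into $\mathbb R^{m+1}$. If $\partial_c\Phi$ is surjective, then for almost all $c$ the equation $\Phi(y,c)=0$ has no solution. Indeed, the zero set is a $C^1$ manifold of dimension $4k\bar n-1$, so its projection to the space of parameters is null.

Surjectivity will follow from Hermite interpolation. For each species independently, varying $c$ allows us to prescribe either

- $f_i,f_i',f_i'',f_i'''$ at any $\bar n$ distinct positive points, or
- $f_i,f_i'$ at any $\bar n+1$ distinct positive points.

The values $f_i(0)$ do not depend on $c$. Only finitely many systems of equations will be considered.

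**Verification of (H2).** The system $f_i''(y)=f_i'''(y)=0$ has two equations and one unknown. So for almost all $c$ the zeros of each $f_i''$ are isolated. Each $f_i'$ then has countably many critical values and takes every value at most countably often.

Next consider $p$ distinct pairs $(i_a,y_a)$ with $y_a>0$, at most $\bar n$ for each species, and integers $1\le m_a\le\bar n$. On the open set where all $f_{i_a}''(y_a)\ne0$, consider the system
$$f_{i_1}'(y_1)=\dots=f_{i_p}'(y_p),\qquad \sum_a\frac{m_a}{f_{i_a}''(y_a)}=0,\qquad \sum_a\frac{m_af_{i_a}'''(y_a)}{f_{i_a}''(y_a)^3}=0. \tag{5.1}$$
It has $p+1$ equations and $p$ unknowns. Varying the third, second and first derivatives in turn shows that its derivative in $c$ is surjective. Thus for almost all $c$ no system (5.1) has a solution.

Fix $c$ with these properties, and suppose that the set in (H2) contains a continuum $K$ with more than one point. Let $\lambda(y)$ denote the common value of the $\lambda_a(y)$. The level sets of $\lambda$ are countable, so $\lambda(K)$ is a nondegenerate interval. Choose $y^*\in K$ such that $\lambda(y^*)$ is not a critical value of any $f_i'$.

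Near $y^*$, the points of $K$ have the form $y_a=\psi_a(\lambda)$, where $\psi_a$ is a local inverse of the corresponding $f_i'$. Every neighborhood of $y^*$ contains a subcontinuum of $K$ that contains $y^*$ and has more than one point [9, Chapter V]. Hence $\sum_a\psi_a(\lambda)=m$ on a nondegenerate interval containing $\lambda(y^*)$.

Differentiate this identity once and twice at $\lambda(y^*)$, and group together the plots with the same species and size. We obtain a solution of (5.1), a contradiction. Thus (H2) holds.

**Verification of (H1).** Suppose that $z\ne z'$ are Faustmann cycles that agree outside $P_t$. Let $u$ and $v$ be their restrictions to $P_t$. Then
$$u\ne v,\qquad |u|=|v|>0,$$
and
$$\sum_if_i(u_i)=\sum_if_i(v_i). \tag{5.2}$$
By (4.1), the numbers $f_i'(u_i)$ with $u_i>0$ are equal, and so are the numbers $f_i'(v_i)$ with $v_i>0$.

As unknowns we take the sizes in the distinct pairs (species, positive size) specified below. We fix which plots are empty and which carry the same pair; there are finitely many possibilities. Since $u\ne v$, at least one value of some $f_i$ at a positive point occurs in (5.2) with a nonzero coefficient. The other equations that involve $c$ will be independent equalities between first derivatives. So the derivative in $c$ is surjective in each of the following systems.

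*Case (a).* We claim that in at least one of $z,z'$ all positive plots have the same value of $\lambda_a$. By the Chinese remainder theorem, any two plots of different species meet. So the claim follows from (4.1) if $z$ or $z'$ contains at least two species.

Otherwise each contains one species. These species differ, because $u\ne v$ and $|u|=|v|$. Then $z$ and $z'$ vanish outside $P_t$, and each has only one positive plot. This proves the claim, and by symmetry we may assume that it holds for $z$.

Let $A$ and $A'$ be the sets of pairs occurring in $z$ and in $v$, respectively, and put $p=\#(A\cup A')$.

- If $A\cap A'\ne\emptyset$, all $p$ first derivatives are equal. Together with (5.2), this gives $p$ equations on the affine space $|z|=S$, which has dimension $p-1$.
- If $A\cap A'=\emptyset$, there are $p-2$ equalities between first derivatives. Together with (5.2), this gives $p-1$ equations on the affine space $|z|=S$, $|u|=|v|$, which has dimension $p-2$.

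For almost all $c$, neither system has a solution.

*Case (b).* Here (4.1) shows that any plot meeting a positive plot is positive and has the same value of $\lambda_a$. In particular, all coordinates of $u$ and $v$ are positive.

Choose $i,j$ with $n_i<n_j$. The plot $b=(j,t+n_i)$ is not in $P_t$, and it meets $(i,t)$. Therefore
$$f_i'(u_i)=\lambda_b(z)=\lambda_b(z')=f_i'(v_i).$$
Let $p$ be the number of distinct pairs occurring in $u$ or $v$. All $p$ first derivatives are equal. Together with (5.2), this gives $p$ equations on the space $|u|=|v|$, which has dimension $p-1$ because $u\ne v$. Again there is no solution for almost all $c$.

Thus (H1) holds for almost all $c$. The discount sequence entered only through the numbers $\kappa_i$. By Proposition 4.1, Theorem 1.2 is proved.

## 6 Proof of Theorem 1.3

We may assume that $q=\gcd(n_1,n_2)>1$. Additive constants do not affect optimality, so put $f_i=\kappa_i(W_i-W_i(0))$ and define $F$ accordingly. Let $\eta=(1-\alpha)/8$. Consider the benefits such that

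- $f_i''>0$ and $|f_i'-1|<\eta$ on $[0,S]$ for $i=1,2$;
- $f_1-f_2$ takes both signs on $(0,S)$;
- $0<f_i'<1/2$ on $[0,S]$ for $i\ge3$.

These conditions are open in $C^2[0,S]^k$. For small $\varepsilon>0$, the first two hold for
$$f_1(y)=y+\varepsilon y^2,\qquad f_2(y)=y+\varepsilon(2y^2-Sy/2).$$

Fix such benefits and put $H=\max(f_1,f_2)$. The function $H$ is convex and $H(0)=0$, so it is superadditive. Also $H(y)-y$ is $\eta$-Lipschitz.

Choose $y^*\in(0,S)$ with $f_1(y^*)=f_2(y^*)$, and choose $j\in\{1,2\}$ with $f_j(S-y^*)=H(S-y^*)$. Let $z^0$ have area $y^*$ in the plot $(1,0)$, area $S-y^*$ in the plot $(j,1)$, and zero elsewhere.

We claim that no plan starting from $z^0$, at any integer time $T$, has positive gain. Let $\tilde z$ be such a plan. For $r\in\mathbb Z/q\mathbb Z$, let $m_r(t)$ be the total area of $\tilde z(t)$ in the plots of species $1$ and $2$ whose phase is $r$ modulo $q$. Put
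$$\sigma_t=S-\sum_rm_r(t)\ge0,$$
so that $\sigma_T=0$. At each step at most one $m_r$ changes. Hence
$$\sum_r|m_r(t)-m_r(T)|\le\sum_{s=T}^{t-1}|\sigma_{s+1}-\sigma_s|\le2\sum_{s=T}^t\sigma_s .$$
Since $F(z^0)=\sum_rH(m_r(T))$, it follows that
$$F(\tilde z(t))\le\sum_rH(m_r(t))+\frac{\sigma_t}2\le F(z^0)-\frac{\sigma_t}2+2\eta\sum_{s=T}^t\sigma_s .$$
By Lemma 2.2 and summation by parts, the gain equals
$$(1-\alpha)\sum_{t\ge T}\alpha^t\big[F(\tilde z(t+1))-F(z^0)\big]\le(1-\alpha)\Big(-\frac12+\frac{2\eta}{1-\alpha}\Big)\sum_{t\ge T}\alpha^t\sigma_{t+1}\le0. \tag{6.1}$$
This proves the claim.

Let $\{x^0(t)\}_{t\in\mathbb Z}$ be the periodic program with harvests $z^0|_{P_t}$ in which trees are cut at maturity and replaced by the same species. Extend any program starting from $x^0(0)$ to negative times by $x^0(t)$. The extension defines a plan with $z(-\bar n)=z^0$, and its harvests at negative times are those of $x^0$. By (6.1), the program is optimal whenever this plan has gain zero.

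Now continue to manage the parcel of area $S-y^*$ as in $x^0$. Cut the parcel of area $y^*$ whenever it matures, and replant it with species $1$ or $2$ according to an arbitrary sequence of choices. The first of these parcels is cut at times congruent to $1$ modulo $q$, and the second at times congruent to $0$. They never share a plot, so $F(z(t))=F(z^0)$ for all $t$. All these programs are therefore optimal.

Their harvests take finitely many values and determine the sequence of choices. If that sequence is not eventually periodic, the harvests are not asymptotic to any periodic sequence. Theorem 1.3 is proved.

**Remark 6.1.** For joint benefits, arbitrary interval dynamics can occur even with coprime ages, in the spirit of [1]. Let $n_1=1$, $n_2=2$, $S=1$ and $\rho_t=\alpha^t$, and let $h:[0,1]\to[0,1/2]$ be smooth. For large $M$, the benefit
$$W(u)=M(u_1/\kappa_1+u_2/\kappa_2)-(1-u_1-u_2-h(u_2))^2$$
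is increasing. Given an orbit $y_{t+1}=h(y_t)$ in $[0,1/2]$, consider the program without over-mature trees whose harvests are
$$u_2(t)=y_t,\qquad u_1(t)=1-y_t-y_{t+1}.$$
The squared term vanishes along it. For the linear term we have $F(z)=M|z|$, while $|z(t)|=1$ for all $t$. The argument following (6.1) shows that the program also maximizes the linear term. It is therefore optimal.

## 7 Proof of Theorem 1.4

Put $\bar G=\max_ZG$ and $d(z)=\bar G-G(z)\ge0$. Compactness and upper semicontinuity give the following property.

**(P)** For each $\varepsilon>0$ there is $\eta>0$ such that, if $d(z)<\eta$, then some maximizer $z^*$ satisfies
$$|z-z^*|<\varepsilon,\qquad |W_i(z_{(i,r)})-W_i(z^*_{(i,r)})|<\varepsilon\quad\text{for all plots }(i,r).$$

Indeed, let $z^l\to z^*$ and $G(z^l)\to\bar G$. The upper limit of each term of $G(z^l)$ is at most its value at $z^*$. Hence $z^*$ is a maximizer and every term converges to that value.

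*Step 1: an identity.* For a plan $\{z(t)\}_{t\ge T}$ with harvests $u(t)$, put
$$d_t=d(z(t)),\qquad \theta_t=\rho_{t-1}-\rho_t,\qquad b_t=\sum_i\sum_{j=0}^{n_i-1}\frac{n_i-1-j}{n_i}W_i(u_i(t+j)).$$
The number $b_t$ is uniformly bounded and is determined by $t$ and $z(t)$. Direct calculation gives
$$W(u(t))=G(z(t))+b_t-b_{t+1}.$$
Since $\rho_t\to0$, summation by parts yields
$$\sum_{t\ge T}\rho_t[W(u(t))-\bar G]=\rho_T(b_T-D_T-B_T), \tag{7.1}$$
where
$$D_T=\rho_T^{-1}\sum_{t\ge T}\rho_td_t\in[0,\infty],\qquad B_T=\rho_T^{-1}\sum_{t>T}\theta_tb_t .$$
The weights $\theta_t/\rho_T$, $t>T$, are nonnegative and sum to one, so $B_T$ is bounded.

*Step 2: the limit of $B_T$.* Put
$$\gamma(z)=\sum_i\frac{n_i-1}2\,G_i(z).$$
By the uniqueness assumption, $\gamma$ has the same value $\gamma^*$ at all maximizers. We claim that
$$B_T\to\gamma^*\quad\text{as }T\to\infty,\text{ uniformly over plans with }D_T\le C. \tag{7.2}$$

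For each $i$, the coefficients of $W_i(u_i(t+j))$, $0\le j<n_i$, in $b_t-\gamma(z(t))$ sum to zero. Hence
$$b_t-\gamma(z(t))=\chi_t-\chi_{t+1}$$
with $\chi_t$ uniformly bounded. Also
$$\theta_{t+1}-\theta_t=\rho_t(\alpha_{t-1}-\alpha_t)-\theta_t(1-\alpha_{t-1}).$$
By (A2) with $\alpha=1$,
$$\theta_{T+1}+\sum_{t>T}|\theta_{t+1}-\theta_t|=o(\rho_T).$$
Thus replacing $b_t$ by $\gamma(z(t))$ changes $B_T$ by $o(1)$.

By (P), for each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$|\gamma(z)-\gamma^*|\le\varepsilon+C_\varepsilon d(z),\qquad z\in Z.$$
Finally, $\theta_t=o(\rho_t)$, so $\rho_T^{-1}\sum_{t>T}\theta_td_t\le o(1)D_T$. This proves (7.2).

*Step 3: a comparison plan.* Now let $z(t)$ come from an optimal program. Let $T\ge\bar n$ and let $z^*$ be a maximizer. Define a plan $\tilde z$ starting from $z(T)$ as follows.

- During the first $\bar n$ steps, replace each coordinate, when its turn comes, by $\min(z_a(T),z_a^*)$.
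- During the next $\bar n$ steps, replace each coordinate by $z_a^*$.
- Afterwards keep $\tilde z(t)=z^*$.

Each intermediate vector is bounded above by $z(T)$ or by $z^*$, so it belongs to $Z$. Each of its coordinates equals $z_a(T)$ or $z_a^*$. The corresponding quantity $\tilde D_T$ is therefore bounded by a constant. By (P), it is arbitrarily small if $d_T$ is small enough and $z^*$ is suitably chosen.

Lemma 2.1 and (7.1) give
$$D_T+B_T\le\tilde D_T+\tilde B_T .$$
It follows first that $D_T\le C$ for all $T\ge\bar n$. We may then apply (7.2) to both plans, and obtain:
$$\text{for each }\varepsilon>0\text{ there is }\eta>0\text{ such that }D_T<\varepsilon\text{ whenever $T$ is large and }d_T<\eta. \tag{7.3}$$

*Step 4: convergence.* Fix $\varepsilon>0$, take $\eta$ from (7.3), and choose an integer $m>2C/\eta$, where $C$ bounds $D_T$. For large $t$ we have $\rho_t\ge\rho_{t-m}/2$, and so
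$$\sum_{s=t-m}^td_s\le2D_{t-m}\le2C .$$
Hence $d_T<\eta$ for some $T\in[t-m,t]$. By (7.3),
$$d_t\le(\rho_T/\rho_t)D_T<2\varepsilon .$$
Thus $d_t\to0$, and by (P) the sequence $z(t)$ approaches the finite set of maximizers.

Two distinct maximizers differ by a permutation within species, so they differ in at least two plots of some species. On the other hand, $z(t)$ and $z(t+1)$ differ in at most one plot of each species. Therefore $z(t)$ eventually stays near one maximizer and converges to it.

*Step 5: genericity.* Let $G^c$ be the function $G$ for the benefits $W_i^c$. The function $c\mapsto\max_ZG^c$ is finite and convex, so it is differentiable almost everywhere [5]. Each maximizer $z$ supplies the subgradient
$$\Big(n_i^{-1}\sum_rz_{(i,r)}^{\,l}\Big)_{i,l}.$$
At a point of differentiability, all maximizers therefore have the same power sums of orders $1,\dots,n_i$ for each species $i$. These sums determine the numbers $z_{(i,r)}$ up to a permutation of $r$. Theorem 1.4 is proved.
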